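\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Min}{\ensuremath{\mathsf{Min}}}
\newcommand{\Max}{\ensuremath{\mathsf{Max}}}
\newcommand{\G}{\mathcal G}
\newcommand{\Lim}{\mathcal H}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\rVal}{\mathsf{rVal}}
\newcommand{\reg}{\mathsf{reg}}

\title{Deciding the Robust Value of Weighted Timed Games\\
with One Bounded Clock: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weighted timed game (WTG), player \Min{} tries to reach a target at the
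least possible cost against player \Max. Under the conservative robust
semantics, \Max{} may also lengthen each delay of \Min{} by at most $p$, and
the robust value is the limit of the value as $p$ tends to $0$. Bertrand,
Gautrin and Parreaux showed that the robust value problem is decidable for
WTGs with one bounded clock and no configuration of exact value $-\infty$. We
give a short proof of their theorem. With one bounded clock, the robust value
equals the exact value of a region game in which \Max{} moves to closures of
regions and \Min{} moves to their interiors. Each of the two inequalities is
checked on a single round of play. As in the original proof, the algorithm of
Monmege, Parreaux and Reynier for exact values then applies. Our reduction is
polynomial, covers every initial valuation, and does not need the hypothesis
on $-\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

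\paragraph*{Timed Automata and Weighted Timed Games}
Timed automata~\cite{AD} describe real-time systems by means of clocks that
transitions can test and reset. Sharing the locations between two players, and
charging for transitions and for waiting, gives \emph{weighted timed games}
(WTGs)~\cite{ABM,BCFL}. Player \Min{} wants to reach a target while paying
little, and \Max{} opposes her. The value problem compares the best cost she
can guarantee with a rational threshold.

Two clocks suffice to make this problem undecidable~\cite{GOVW}. With one
bounded clock, values were first computed for non-negative
weights~\cite{BLMR}, then for arbitrary weights under restrictions on
resets~\cite{BGHLM}, and finally for arbitrary weights and resets by Monmege,
Parreaux and Reynier~\cite{MPR}.

\paragraph*{Robustness}
A strategy that depends on hitting a precise instant cannot be implemented,
which motivates semantics with small timing errors~\cite{Puri}. In the
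\emph{conservative} semantics~\cite{SBMR}, the opponent perturbs each delay of
the controller, and the guard has to hold whichever perturbation he selects.
For weighted models with many clocks, perturbations do not restore
decidability~\cite{BMS,GKMT}. Positive results cover acyclic and divergent
WTGs~\cite{MPR24} and, for a fixed perturbation bound and a different
semantics, 1-clock games without negative cycles~\cite{GKMT}.

The closest work is that of Bertrand, Gautrin and Parreaux~\cite{BGP}. Their
main theorem states that the robust value problem is decidable for 1-clock
WTGs, provided that the clock is bounded and no configuration has exact value
$-\infty$. They classify the paths that perturbations can block, build a
\emph{copy game} of exponential size, and compare values through five
translations of plays. This comparison also draws on shrunk difference bound
matrices, on the continuity of the exact value, and on a bound on the length
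of plays. The copy game is then solved with the algorithm of~\cite{MPR}.

\paragraph*{Contribution}
We give a short proof of the theorem of~\cite{BGP}. From a WTG with one bounded
clock we build a \emph{limit game} whose exact value is the robust value of
the original game. The equality rests on one elementary fact: the value of a
game is the greatest function that satisfies its one-round inequalities. We
therefore translate no plays and never bound their length. The only result we
use without proof is the algorithm of~\cite{MPR}. It concerns the exact
semantics alone, and it serves the same purpose here as in~\cite{BGP}.

The argument gives slightly more than the original statement. The hypothesis
on $-\infty$ disappears, positive integer initial valuations are covered, and
the reduction is polynomial, an improvement anticipated in the conclusion
of~\cite{BGP}.

Several ingredients are borrowed. The plan of reducing to an exact game, in
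which \Max{} may jump to the boundary of a guard in order to block \Min, comes
from~\cite{BGP}. The limit game is an asymmetric version of the closure of a
WTG (see~\cite{BGHLM} and~\cite[Definition~2.5]{MPR}), built on the regions
of~\cite{LMS}. Describing values as greatest fixpoints is classical;
see~\cite[Theorem~2.4]{MPR} for exact 1-clock WTGs. Our lower bound uses a
variant of the Pasch--Hausdorff envelope~\cite[Chapter~9]{RW}, and accounts
for errors as in the continuity proof of~\cite{BGHLM}. Our upper bound uses
the half-relaxed limits of Barles and Perthame~\cite{BP}, from the theory of
viscosity solutions.

\section{Robust Weighted Timed Games}\label{sec:prelim}

All games have a single clock $x$, bounded by a constant $M\in\mathbb N$. As
in~\cite{MPR}, the bound is made part of every guard. Thus a \emph{valuation}
is a number in $[0,M]$, and a \emph{guard} is a non-empty subinterval of
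$[0,M]$ with integer endpoints, each of which may be included or not. For
$Y\subseteq\{x\}$, we put $\nu[Y]=0$ if $Y=\{x\}$ and $\nu[Y]=\nu$ otherwise.

\begin{definition}
A \emph{weighted timed game} $\G=\langle L_\Min,L_\Max,L_T,\Delta,\wt\rangle$
consists of a finite set of locations $L=L_\Min\uplus L_\Max\uplus L_T$, a
finite set $\Delta$ of transitions, and weights
$\wt\colon L\uplus\Delta\to\mathbb Z$. Locations in $L_T$ are \emph{targets}.
A transition $(\ell,I,Y,\ell')$ has a source $\ell\in L\setminus L_T$, a guard
$I$, a reset $Y\subseteq\{x\}$ and a destination $\ell'\in L$.
\end{definition}

A \emph{configuration} is a pair $s=(\ell,\nu)\in L\times[0,M]$. A \emph{move}
from $s$ is a pair $(\delta,u)$ with $\delta=(\ell,I,Y,\ell')\in\Delta$,
$u\in I$ and $u\ge\nu$: one waits until the clock shows $u$, then fires
$\delta$. This move has weight $(u-\nu)\wt(\ell)+\wt(\delta)$ and leads to
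$(\ell',u[Y])$. To treat all configurations alike, we let every round consist
of \Min{} offering a set of moves and \Max{} selecting one of them.

\begin{definition}\label{def:sem}
Let $p\ge0$. The \emph{$p$-offers} at $(\ell,\nu)$ are the following sets of
moves.
\begin{itemize}
\item If $\ell\in L_\Min$, they are the sets $\{\delta\}\times[a,a+p]$ with
$\delta=(\ell,I,Y,\ell')\in\Delta$, $a\ge\nu$ and $[a,a+p]\subseteq I$.
\item If $\ell\in L_\Max$, the only $p$-offer is the set of all moves from
$(\ell,\nu)$, provided it is non-empty.
\end{itemize}
In each round of the \emph{$p$-robust semantics}, \Min{} picks a $p$-offer at
the current configuration, and \Max{} plays a move from that offer. The play
stops when there is no $p$-offer. Its weight is the sum of the weights of its
moves if it stops in a target, and $+\infty$ if it stops elsewhere or never
stops.
\end{definition}

This is the conservative semantics of~\cite[Definition~2]{BGP}. The offer
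$\{\delta\}\times[a,a+p]$ is the virtual state reached there when \Min{}
proposes $\delta$ with delay $a-\nu$. (There \Min{} may also decline to move.
This costs her $+\infty$ and changes no value.) For $p=0$ the offers at her
locations are single moves, which gives the \emph{exact semantics}.

\smallskip\noindent\textbf{Robust value problem.}
Strategies $\sigma$ of \Min{} and $\tau$ of \Max{} make the above choices as
functions of the history. From a configuration $s$ they determine a play
$\mathsf{Play}^p(s,\sigma,\tau)$. We define, in $\mathbb R\cup\{\pm\infty\}$,
\[
\rVal^p_\G(s)=\inf_\sigma\sup_\tau\wt\bigl(\mathsf{Play}^p(s,\sigma,\tau)\bigr),
\qquad
\rVal^{0^+}_\G(s)=\lim_{p\to0^+}\rVal^p_\G(s).
\]
The latter is the \emph{robust value}, and $\Val_\G=\rVal^0_\G$ is the
\emph{exact value}. It is known that $\inf$ and $\sup$ can be exchanged and
that the limit exists; both facts also follow from the proofs below. The
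\emph{robust value problem} takes $\G$, a location $\ell_0$ and
$\lambda\in\mathbb Q$, and asks whether $\rVal^{0^+}_\G(\ell_0,0)\le\lambda$.
The \emph{exact value problem} asks the same about $\Val_\G$.

\begin{example}\label{ex:run}
The following game without resets is adapted from~\cite[Example~5]{BGP}. A
location $\ell_0\in L_\Max$ of weight $-1$ has one transition, with guard
$[0,1)$ and weight $0$, to a location $\ell_1\in L_\Min$ of weight $0$. Two
transitions lead from $\ell_1$ to a target: one with guard $[0,1]$ and weight
$1$, the other with guard $[0,2]$ and weight $3$. The exact value of
$(\ell_0,0)$ is $1$. For $0<p<1$, however, \Max{} disables the cheaper
transition by entering $\ell_1$ with a valuation in $(1-p,1)$. Hence
$\rVal^p_\G(\ell_0,0)=2+p$, and the robust value is $2$.
\end{example}

We rely on the following result about the exact semantics.

\begin{theorem}[{\cite[Theorem~2.10]{MPR}}]\label{thm:exact}
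Let $\G$ be a WTG with one bounded clock in which every non-target
configuration has a move. For every location $\ell$, the function
$\nu\mapsto\Val_\G(\ell,\nu)$ can be computed, as a piecewise affine function
with rational data and possibly infinite pieces. This takes exponential time
when weights are written in unary.
\end{theorem}

Our goal is the next statement, which contains~\cite[Theorem~6]{BGP}.

\begin{theorem}\label{thm:main}
For WTGs with one bounded clock, the robust value problem is decidable, and it
reduces in polynomial time to the exact value problem. Moreover, the functions
$\nu\mapsto\rVal^{0^+}_\G(\ell,\nu)$ are computable on all of $[0,M]$, in
exponential time when weights are written in unary.
\end{theorem}

The proof has three steps.
\begin{enumerate}
\item We describe $\rVal^p$ as the greatest solution of a system of one-round
inequalities (Section~\ref{sec:sub}).
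\item We define the limit game $\Lim$ (Section~\ref{sec:limit}).
\item We turn the value of $\Lim$ into a solution of the system of $\G$, and
the values of $\G$ into a solution of the system of $\Lim$. This gives the two
inequalities between the robust value of $\G$ and the exact value of $\Lim$
(Section~\ref{sec:value}).
\end{enumerate}

\section{Characterization of Values by Subsolutions}\label{sec:sub}

Let $X$ be a set of configurations that is \emph{stable}, meaning that every
move from $X$ leads into $X$. For $f\colon X\to\mathbb R\cup\{\pm\infty\}$ and
a move $(\delta,u)$ from $s=(\ell,\nu)\in X$, with $\delta=(\ell,I,Y,\ell')$,
put
\[
Q_f(s,\delta,u)=(u-\nu)\wt(\ell)+\wt(\delta)+f(\ell',u[Y]).
\]
Here and below, at most one term of a sum is infinite.

\begin{definition}
The function $f$ is a \emph{$p$-subsolution} on $X$ if $f\le0$ on the target
configurations of $X$, and
\[
f(s)\le\sup_{(\delta,u)\in O}Q_f(s,\delta,u)
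\qquad\text{for every $s\in X$ and every $p$-offer $O$ at $s$.}
\]
When $X$ is not mentioned, it is the set of all configurations.
\end{definition}

Nothing is required at a non-target configuration without offers, which
matches its value $+\infty$. A subsolution certifies a lower bound on the
value: if the weight paid so far plus the current value of $f$ exceeds a
threshold, \Max{} can keep it above that threshold. This is the idea of the
following lemma, proved in Appendix~\ref{app:sub}.

\begin{lemma}\label{lem:sub}
For every WTG $\G$, every $p\ge0$ and every stable set $X$, the restriction of
$\rVal^p_\G$ to $X$ is the greatest $p$-subsolution on $X$.
\end{lemma}

\section{Transformation into the Limit Game}\label{sec:limit}

Fix a WTG $\G$, and let $K$ consist of $0$, $M$ and the endpoints of its
guards. The \emph{regions} are the singletons $\{c\}$ with $c\in K$, and the
\emph{open regions} $(c,d)$ with $c<d$ consecutive in $K$. They partition
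$[0,M]$, and every guard is a union of regions. We write $\reg(\nu)$ for the
region of $\nu$, $\overline R$ for the closure of $R$, and $R\preceq S$ if
$R=S$ or $R$ lies to the left of $S$. We put $S[Y]=\{0\}$ if $Y=\{x\}$ and
$S[Y]=S$ otherwise.

Two effects of perturbations survive as $p$ tends to $0$. First, \Min{} cannot
insist on firing a transition at a point of $K$. Second, \Max{} can move so
close to the right end of an open region that \Min{} has no room left in it,
although he still has room himself. We obtain both effects by recording the
region in the location, closing the guards of \Max, and keeping only open
guards for \Min.

\begin{definition}\label{def:limit}
The \emph{limit game} $\Lim$ has a location $\langle\ell,R\rangle$ for each
$\ell\in L$ and each region $R$, with the same weight and the same type (\Min,
\Max{} or target) as $\ell$. For each $\delta=(\ell,I,Y,\ell')\in\Delta$ and
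all regions $R\preceq S$ with $S\subseteq I$, it has the transition
\[
\delta_{R,S}=
\begin{cases}
\bigl(\langle\ell,R\rangle,\ \overline S,\ Y,\ \langle\ell',S[Y]\rangle\bigr)
 &\text{if $\ell\in L_\Max$,}\\[2pt]
\bigl(\langle\ell,R\rangle,\ S,\ Y,\ \langle\ell',S[Y]\rangle\bigr)
 &\text{if $\ell\in L_\Min$ and $S$ is an open region,}
\end{cases}
\]
of weight $\wt(\delta)$. There is no such transition if $\ell\in L_\Min$ and
$S$ is a singleton.
\end{definition}

We abbreviate the configuration $(\langle\ell,R\rangle,y)$ to $(\ell,R,y)$,
and work in the set
\[
X_\Lim=\{(\ell,R,y)\mid y\in\overline R\}.
\]
This set is stable, since $z\in\overline S$ implies $z[Y]\in\overline{S[Y]}$.
In the limit game of Example~\ref{ex:run}, \Max{} can move to
$(\ell_1,(0,1),1)$ with weight $-1$. From there \Min{} can only fire in the
region $(1,2)$, with weight $3$. The total is the robust value $2$.

\begin{remark}
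Recording the region matters for strict guards. Consider a chain
$\ell_0\to\ell_1\to{}$target with $\ell_0,\ell_1\in L_\Max$, both guards
$[0,1)$, no resets and all weights $0$. Its robust value from $(\ell_0,0)$ is
$0$, and in $\Lim$ the second transition can still be fired from
$(\ell_1,(0,1),1)$. In the copy game of~\cite[Definition~10]{BGP}, read
literally, \Max{} can jump to $\ell_1$ with $x=1$ and is then deadlocked,
which gives $+\infty$. For this reason we do not pass through the copy game.
\end{remark}

The next lemma collects two routine facts, proved in Appendix~\ref{app:limit}.
The second serves only to meet the hypothesis of Theorem~\ref{thm:exact}.

\begin{lemma}\label{lem:limit}
The limit game has the following properties.
\begin{enumerate}
\item\label{it:moves} Let $\ell\in L_\Max$, let $R$ be a region, $\nu\in R$
and $y\in\overline R$. If some transition leaves $\langle\ell,R\rangle$, then
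both $(\ell,\nu)$ in $\G$ and $(\ell,R,y)$ in $\Lim$ have a move. Otherwise
neither has one.
\item\label{it:complete} From $\G$ one can build in polynomial time a WTG
$\Lim'$ that extends $\Lim$, has a move from every non-target configuration,
and satisfies $\Val_{\Lim'}=\Val_\Lim$ on $X_\Lim$. Its weights are among
those of $\G$, $0$ and $-1$.
\end{enumerate}
\end{lemma}

\section{Recovering the Robust Value in the Limit Game}\label{sec:value}

\begin{theorem}\label{thm:equal}
Let $\G$ be a WTG with one bounded clock and $\Lim$ its limit game. For every
configuration $(\ell,\nu)$ of $\G$,
\[
\rVal^{0^+}_\G(\ell,\nu)=\Val_\Lim(\ell,\reg(\nu),\nu).
\]
\end{theorem}

Theorem~\ref{thm:main} follows at once. By Theorem~\ref{thm:equal} and
Lemma~\ref{lem:limit}(\ref{it:complete}), the function
$\rVal^{0^+}_\G(\ell,\cdot)$ agrees on each region $R$ with
$\Val_{\Lim'}(\langle\ell,R\rangle,\cdot)$. Taking $R=\{0\}$ gives the
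polynomial reduction. Applying Theorem~\ref{thm:exact} to $\Lim'$ computes all
these functions within the stated time, and so decides the robust value
problem.

It remains to prove Theorem~\ref{thm:equal}, which is the conjunction of
Propositions~\ref{prop:lower} and~\ref{prop:upper} below. We write
$V=\Val_\Lim$ and $v_p=\rVal^p_\G$. By Lemma~\ref{lem:sub}, $V$ is a
$0$-subsolution on $X_\Lim$, and $v_p$ is a $p$-subsolution of $\G$. In both
proofs, the components of a transition $\delta$ are called
$(\ell,I,Y,\ell')$.

\paragraph*{The limit game gives a lower bound}
We let \Max{} pretend that the clock shows a value $y$ in place of its true
value $\nu$, at a price proportional to $|y-\nu|$. As long as $y<\nu+p$, he
can use the next perturbation to push the true clock beyond $y$.

\begin{proposition}\label{prop:lower}
For every $p>0$ and every configuration $(\ell,\nu)$ of $\G$, we have
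$V(\ell,\reg(\nu),\nu)\le v_p(\ell,\nu)$.
\end{proposition}

\begin{proof}
Let $W=\max_{\ell\in L}|\wt(\ell)|$. Call $y$ a \emph{shadow} of $\nu$ if
$y\in\overline{\reg(\nu)}$ and $y<\nu+p$, and define
\[
f(\ell,\nu)=\sup\bigl\{V(\ell,\reg(\nu),y)-W|y-\nu|\ \bigm|\
y\text{ is a shadow of }\nu\bigr\}.
\]
Since $\nu$ is a shadow of itself, $f(\ell,\nu)\ge V(\ell,\reg(\nu),\nu)$. By
Lemma~\ref{lem:sub}, it is enough to show that $f$ is a $p$-subsolution of
$\G$. On targets, $f=0$.

Fix a $p$-offer $O$ at $s=(\ell,\nu)$ and a shadow $y$ of $\nu$. Put
$R=\reg(\nu)$, $\hat s=(\ell,R,y)$ and
$B=\sup_{(\delta,u)\in O}Q_f(s,\delta,u)$. We have to prove that
\begin{equation}\label{eq:goal}
V(\hat s)\le B+W|y-\nu|.
\end{equation}
Suppose that $(\delta,u)\in O$, that $(\delta_{R,S},z)$ is a move from
$\hat s$ with $u\in S$, and that $z$ is a shadow of $u$. Then $z[Y]$ is a
shadow of $u[Y]$, at distance at most $|z-u|$ from it. Hence
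$V(\ell',S[Y],z[Y])\le f(\ell',u[Y])+W|z-u|$. The two moves have delays $z-y$
and $u-\nu$, so
\begin{equation}\label{eq:step}
Q_V(\hat s,\delta_{R,S},z)\le B+W\cdot E,
\qquad\text{where } E=\bigl|(z-y)-(u-\nu)\bigr|+|z-u|.
\end{equation}

\emph{Case $\ell\in L_\Min$.} Here $O=\{\delta\}\times[a,a+p]$ with $a\ge\nu$.
As $y<a+p$ and $K$ is finite, we can pick $u\in[a,a+p]\setminus K$ with
$u\ge y$. The region $S=\reg(u)$ is open, $S\subseteq I$ and $R\preceq S$. So
$(\delta_{R,S},u)$ is a move from $\hat s$, and it forms a $0$-offer by
itself. Thus $V(\hat s)\le Q_V(\hat s,\delta_{R,S},u)$. In~\eqref{eq:step}
with $z=u$ we have $E=|y-\nu|$, which gives~\eqref{eq:goal}.

\emph{Case $\ell\in L_\Max$.} Here $O$ consists of all moves from $s$. By
Lemma~\ref{lem:limit}(\ref{it:moves}), $\hat s$ also has a move, so its moves
form a $0$-offer. It therefore suffices to bound $Q_V(\hat s,\delta_{R,S},z)$
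by $B+W|y-\nu|$ for each move $(\delta_{R,S},z)$ from $\hat s$. Recall that
$z\in\overline S$, $z\ge y$ and $S\subseteq I$.
\begin{itemize}
\item If $S=R$ and $z\le\nu$, take $u=\nu$. Then $(\delta,u)\in O$ and $z$ is
a shadow of $u$. In~\eqref{eq:step} we have $E=(z-y)+(\nu-z)=|y-\nu|$.
\item Otherwise, $S$ contains points $u\ge\nu$ arbitrarily close to $z$.
Indeed, if $S\ne R$ then all of $S$ lies above $\nu$, and if $S=R$ then
$z>\nu$ and $[\nu,z)\subseteq S$. For such $u$ we have $(\delta,u)\in O$, and
$z$ is a shadow of $u$ once $|z-u|<p$. In~\eqref{eq:step} we have
$E\le|y-\nu|+2|z-u|$, and we let $|z-u|$ tend to $0$.\qedhere
\end{itemize}
\end{proof}

\paragraph*{The lower bound is attained in the limit}
We now pass to the limit in the inequalities satisfied by $v_p$. The guards of
\Min{} in $\Lim$ are open, so each of her moves tolerates small perturbations.
The guards of \Max{} are compact, so his moves in $\G$ accumulate to moves in
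$\Lim$.

\begin{proposition}\label{prop:upper}
For every configuration $(\ell,\nu)$ of $\G$, we have
$\limsup_{p\to0^+}v_p(\ell,\nu)\le V(\ell,\reg(\nu),\nu)$.
\end{proposition}

\begin{proof}
For $(\ell,R,y)\in X_\Lim$, define
\[
g(\ell,R,y)=\inf_{\eta>0}\ \sup\bigl\{v_p(\ell,\nu)\ \bigm|\
0<p\le\eta,\ \nu\in R,\ |\nu-y|\le\eta\bigr\}.
\]
Then $\limsup_{p\to0^+}v_p(\ell,\nu)\le g(\ell,\reg(\nu),\nu)$. By
Lemma~\ref{lem:sub}, it is enough to show that $g$ is a $0$-subsolution on
$X_\Lim$. On targets, $g=0$.

Fix a $0$-offer $O$ at $\hat s=(\ell,R,y)\in X_\Lim$ and a real number
$r<g(\hat s)$. It suffices to find a move in $O$ at which $Q_g$ is at least
$r$. By definition of $g$, there are $p_n>0$ and $\nu_n\in R$ with $p_n\to0$,
$\nu_n\to y$ and $v_{p_n}(\ell,\nu_n)>r$. As $v_{p_n}$ is a $p_n$-subsolution,
every $p_n$-offer at $(\ell,\nu_n)$ contains a move $(\delta,u_n)$ such that
\begin{equation}\label{eq:good}
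r<(u_n-\nu_n)\wt(\ell)+\wt(\delta)+v_{p_n}(\ell',u_n[Y]).
\end{equation}
We claim that there are a move $(\delta_{R,S},z)\in O$ and, along a
subsequence, moves $(\delta,u_n)$ satisfying~\eqref{eq:good} with $u_n\in S$
and $u_n\to z$.

\emph{Case $\ell\in L_\Min$.} Here $O=\{(\delta_{R,S},z)\}$, where
$S\subseteq I$ is open, $z\in S$ and $z\ge y$. The numbers
$a_n=\max(z,\nu_n)$ tend to $z$. So for large $n$ we have
$[a_n,a_n+p_n]\subseteq S$, and $\{\delta\}\times[a_n,a_n+p_n]$ is a
$p_n$-offer at $(\ell,\nu_n)$. Take $(\delta,u_n)$ in this offer
satisfying~\eqref{eq:good}. Then $u_n\in S$ and $u_n\to z$.

\emph{Case $\ell\in L_\Max$.} Here $O$ consists of all moves from $\hat s$. By
Lemma~\ref{lem:limit}(\ref{it:moves}), each $(\ell,\nu_n)$ has a move, hence a
$p_n$-offer, hence a move satisfying~\eqref{eq:good}. Along a subsequence,
these moves use the same transition $\delta$, the $u_n$ lie in the same region
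$S\subseteq I$, and they converge to some $z\in\overline S$. From
$u_n\ge\nu_n$ we get $R\preceq S$ and $z\ge y$. Thus $(\delta_{R,S},z)\in O$.

This proves the claim. Now $u_n[Y]\in S[Y]$ and $u_n[Y]\to z[Y]$, so the
definition of $g$ gives
$\limsup_n v_{p_n}(\ell',u_n[Y])\le g(\ell',S[Y],z[Y])$. Taking the upper
limit in~\eqref{eq:good} yields $r\le Q_g(\hat s,\delta_{R,S},z)$, as
required.
\end{proof}

\section{Conclusion}

For WTGs with one bounded clock, vanishing conservative perturbations amount
to a change of guards in the region game: closures for \Max{} and interiors
for \Min. This yields the decidability theorem of~\cite{BGP}, without the
hypothesis on $-\infty$.

Since the reduction is polynomial, a polynomial-space algorithm for the exact
value problem on this class would also give one for the robust value problem.
The compactness argument gives no rate for the convergence of $\rVal^p$ to
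$\rVal^{0^+}$, and we have not treated unbounded clocks.

\appendix

\section{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

Write $v=\rVal^p_\G$.

\smallskip\noindent\textbf{The value is a subsolution.}
On targets, $v=0$. Let $O$ be a $p$-offer at $s\in X$, and let $r$ be a real
number greater than $\sup_{(\delta,u)\in O}Q_v(s,\delta,u)$. If a move of $O$
has weight $c$ and leads to $s'$, then $v(s')<r-c$. So \Min{} has a strategy
from $s'$ under which all plays have weight less than $r-c$. From $s$, she
offers $O$ and then follows the strategy attached to the move that \Max{}
selects. Hence $v(s)\le r$ for every such $r$.

\smallskip\noindent\textbf{It is the greatest one.}
Let $f$ be a $p$-subsolution on $X$, let $s_0\in X$, and let $r<f(s_0)$ be
real. Starting from $s_0$, \Max{} maintains the invariant $C+f(s)>r$, where
$s\in X$ is the current configuration and $C$ is the weight accumulated so
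far. The invariant holds initially. If it holds at $s$ and \Min{} offers $O$,
then $\sup_{(\delta,u)\in O}Q_f(s,\delta,u)\ge f(s)>r-C$, so some move of $O$
preserves it. If the play stops at a target configuration $s$, then
$f(s)\le0$, so its weight $C$ exceeds $r$. Every other play has weight
$+\infty$. Thus one strategy of \Max{} secures $r$ against all strategies of
\Min, and $v(s_0)\ge r$. As $r<f(s_0)$ was arbitrary, $v(s_0)\ge f(s_0)$.\qed

\smallskip
Taking $f=v$ in the second part also shows that $\inf_\sigma$ and $\sup_\tau$
can be exchanged in the definition of $\rVal^p_\G$.

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

\noindent\textbf{Proof of item~\ref{it:moves}.}
Suppose that $\delta_{R,S}$ leaves $\langle\ell,R\rangle$. Since $R\preceq S$,
the region $S$ contains some $u\ge\nu$, and $\sup S\ge y$. So $(\delta,u)$ is
a move from $(\ell,\nu)$, and $(\delta_{R,S},\sup S)$ is a move from
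$(\ell,R,y)$. Conversely, a move from $(\ell,R,y)$ uses a transition leaving
$\langle\ell,R\rangle$, and a move $(\delta,u)$ from $(\ell,\nu)$ provides the
transition $\delta_{R,\reg(u)}$.

\smallskip\noindent\textbf{Proof of item~\ref{it:complete}.}
There are at most $4|\Delta|+3$ regions, so $\Lim$ can be built in polynomial
time. To obtain $\Lim'$, add two locations $\top,\bot$ of \Min{} and a target
$t$, all of weight $0$. Then add the following transitions, each with guard
$[0,M]$, no reset, and weight $0$ unless stated otherwise:
\begin{itemize}
\item a loop on $\top$, a loop of weight $-1$ on $\bot$, and a transition from
$\bot$ to $t$;
\item a transition to $\bot$ from every location of \Max{} that has an
outgoing transition in $\Lim$;
\item a transition to $\top$ from every other non-target location of $\Lim$.
\end{itemize}
Every non-target configuration now has a move. The exact values at $\top$,
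$\bot$ and $t$ are $+\infty$, $-\infty$ and $0$. For a function $f$ on
$X_\Lim$, let $f'$ be its extension by these three constants to
$X'=X_\Lim\cup(\{\top,\bot,t\}\times[0,M])$, a stable set of $\Lim'$.

We check that $f$ is a $0$-subsolution in $\Lim$ if and only if $f'$ is one in
$\Lim'$. The conditions at the new locations always hold. At a configuration
of $X_\Lim$, the moves to $\top$ form new offers, whose conditions hold
because $Q_{f'}=+\infty$ on them. The moves to $\bot$ enlarge an offer that
already exists, by item~\ref{it:moves}, and leave its supremum unchanged
because $Q_{f'}=-\infty$ on them. All other conditions are the same in the two
games. Finally, the restriction of $\Val_{\Lim'}$ to $X'$ has the form $f'$.
Lemma~\ref{lem:sub}, applied to both games, gives $\Val_{\Lim'}=\Val_\Lim$ on
$X_\Lim$.\qed

\end{document}
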